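# Computing a Most Probable Delay Constrained Path from Floating-Point Data: A Conditional √2 Threshold in the Risk-Averse Case

Claude

*Autonomous unpublished manuscript*

**Abstract**—When link delays are independent normal variables, the path most likely to meet a delay bound maximizes a score: its mean slack divided by its standard deviation. For the risk-averse case, where some path meets the bound in mean, Xiao *et al.* gave an approximation scheme whose running time does not depend on the magnitudes of the weights, but is at least quadratic in the number $m$ of links. We study how far this can be improved when every input is a sum of a constant number of floating-point words. First, under the $k$-Cycle hypothesis, approximating the score within any constant factor below $\sqrt2$ takes $m^{2-o(1)}$ time. Next, for every fixed $\epsilon>0$, a randomized algorithm attains the factor $\sqrt2+\epsilon$ in $\tilde O(m^{3/2})$ time. Under the combinatorial $k$-Clique hypothesis, this exponent is optimal among combinatorial algorithms for every factor strictly between $\sqrt2$ and $\sqrt3$. Finally, without any hypothesis, we prove lower bounds with the same two exponents for monotone real circuits, which include the dynamic program of Xiao *et al.*

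**Index Terms**—Delay constrained path selection, fine-grained complexity, monotone circuits, approximation algorithms.

## 1 Introduction

A router seldom knows the current delay of a distant link. Guerin and Orda [9] therefore modeled link delays as random variables, and asked for the path most likely to meet a given delay bound. Korkmaz and Krunz [10] used a normal approximation to express this probability through the mean and the variance of the path. Their formulation is the *most probable delay constrained path problem* (MPDCP). Its risk-averse case, called Case-1, consists of the instances in which some path has mean at most the bound.

Nikolova *et al.* [14] solved Case-1 exactly in $n^{O(\log n)}$ time on networks with $n$ nodes. Nikolova [13] gave an approximation scheme based on shortest path computations. For integer data bounded by $W$ and fixed precision, this approach can be carried out with $\tilde O(m\log W)$ arithmetic operations (see Section 2). For floating-point data, however, $\log W$ can exceed $m$.

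Xiao, Thulasiraman, Fang, Yang and Xue [18] removed the dependence on $W$ with a scheme that takes $O(m^2n\log n/\epsilon)$ operations. It tries $O(m\log n)$ intervals, one of which contains the variance of the optimal path. For the related restricted shortest path problem, a short binary search locates the right interval [12]. One might expect the same here, and hence a near-linear bound that is independent of $W$.

We show that the answer depends on the approximation ratio $\alpha$. All results concern Case-1 and constant $\alpha$. Running times refer to a word RAM on which each input is a sum of $O(1)$ floating-point numbers. There are three contributions.

1. We reduce cycle detection and clique detection to approximating MPDCP on acyclic networks. Under the $k$-Cycle hypothesis, every $\alpha<\sqrt2$ needs $m^{2-o(1)}$ time, and no constant ratio is attainable in $m^{1+o(1)}$ time.
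2. We prove unconditionally that monotone real circuits with ratio $\alpha<\sqrt{h+1}$ need $m^{1+1/h-o(1)}$ gates, for every integer $h\ge1$.
3. We give a randomized combinatorial algorithm that attains every $\alpha>\sqrt2$ in $\tilde O(m^{3/2})$ time on all directed networks.

The table lists the resulting exponents of $m$.

| Ratio | Upper bound on time | Lower bound, all algorithms ($k$-Cycle) | Lower bound, combinatorial algorithms ($k$-Clique) and monotone circuits (unconditional) |
|---|---|---|---|
| $1<\alpha<\sqrt2$ | $2$ | $2$ | $2$ |
| $\sqrt2<\alpha<\sqrt3$ | $3/2$ | $4/3$ | $3/2$ |
| $\sqrt h\le\alpha<\sqrt{h+1}$, $h\ge3$ | $3/2$ | $2h/(2h-1)$ | $1+1/h$ |

In terms of the probability of meeting the bound, the conditional threshold for subquadratic time lies at about $0.904$ times the optimum.

Several earlier works are close to this one. Bringmann, Künnemann and Węgrzycki [4] studied the cost of avoiding scaling for all-pairs shortest paths, and we borrow their device of storing an index in a floating-point exponent. For the problems with a single output number that they considered, the factor $\log W$ can be removed at essentially no cost. Our lower bounds show that MPDCP behaves differently.

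Dalirrooyfard and Vassilevska Williams [6] established a conditional threshold at ratio 2 for directed girth. We use the idea, from their paper and from Chechik *et al.* [5], of confining a search by a few sampled nodes. In our problem such a search may err at many places along one path. The main new step is to arrange that the errors occupy disjoint intervals, so that together they cost only one factor of two.

Our clique reduction extends the sliding windows of Lincoln, Vassilevska Williams and Williams [11]. The circuit bound uses the approximation method of Razborov [16] and of Alon and Boppana [2], which Pudlák [15] extended to real circuits. The principle that a link matters at only a few scales comes from strongly polynomial flow algorithms [17].

Several fine-grained hypotheses were refuted in 2026, including those for 3SUM, APSP [1] and hypercliques [8]. We know of no refutation of the two used here. The reductions, the circuit bound and the algorithms do not depend on their truth.

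Section 2 fixes the problem and the models. Section 3 proves the lower bounds, Section 4 presents the algorithm, and Section 5 lists the remaining gaps.

## 2 Problem Definitions

Let $G(V,E)$ be a directed graph with $m$ links, a source $s$ and a destination $t\ne s$. We may assume that every node lies on an $s$–$t$ walk. Link $e$ has mean $\mu(e)>0$ and variance $\sigma^2(e)>0$. Link weights are extended to paths by summation, except that $\sigma(p)=\sqrt{\sigma^2(p)}$. Given a delay bound $\mathbb D>0$, the *score* of an $s$–$t$ path is
$$\chi(p)=\frac{\mathbb D-\mu(p)}{\sigma(p)}.$$
Its probability of meeting the bound is $\Phi(\chi(p))$, where $\Phi$ is the standard normal distribution function.

**Definition 2.1 (MPDCP1):** Given an instance in which some $s$–$t$ path has mean at most $\mathbb D$, find a simple $s$–$t$ path $p^*$ of maximum score $\chi^*$. An *$\alpha$-approximation algorithm* returns a path of score at least $\chi^*/\alpha$. □

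We use a word RAM with $O(\log m)$-bit words. A *float* is a number $a2^b$, where $a$ and $b$ are integers of $O(\log m)$ bits. A *short number* is a sum of $O(1)$ floats. The inputs $\mu(e)$, $\sigma^2(e)$ and $\mathbb D$ are short numbers. Arithmetic on numbers of unbounded length does not have unit cost. The precision $\epsilon\in(0,1)$ is a constant, and $\tilde O$ hides polylogarithmic factors.

Path lengths need not be short. A folklore data structure handles them exactly.

**Lemma 2.1:** Sums of polynomially many short numbers can be stored so that the following take $\tilde O(1)$ time: forming a new sum by adding a short number to a stored one, and comparing two stored sums. □

PROOF. For some $L=m^{O(1)}$, every sum $x$ is a multiple of $2^{-L}$ with $|x|<2^L$. Store the bits of $x+2^L$ at the leaves of a complete binary tree of depth $O(\log m)$. Create tree nodes through a dictionary keyed by their two children, so that equal subtrees are the same object. A comparison descends to the first differing bit.

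Adding or subtracting a power of two complements a run of equal bits and the bit that ends the run. Using the all-zero and all-one subtrees, we locate and rewrite this block with $O(\log m)$ tree nodes. A short number is a signed sum of $O(\log m)$ powers of two. ■

Dijkstra's algorithm therefore takes $\tilde O(m)$ time. By binary search, in $\tilde O(1)$ time we can round a difference of stored sums to a float. We can likewise find the integer part of its quotient by a power of two, when that quotient is polynomially bounded.

We also use the familiar linearization of the score [13], [14]. For $\lambda>0$, let
$$\Gamma(\lambda)=\max_p\{\mathbb D-\mu(p)-\lambda\sigma^2(p)\}.$$
The maximum is attained by a shortest $s$–$t$ path $p_\lambda$ for the weights $\mu+\lambda\sigma^2$.

**Lemma 2.2:** Let $\chi^*>0$ and $\lambda^*=\chi^*/(2\sigma(p^*))$.

1) If $\Gamma(\lambda)\ge0$, then $\chi(p_\lambda)\ge\sqrt{4\lambda\Gamma(\lambda)}$.
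2) If $(1-\epsilon)\lambda^*\le\lambda\le\lambda^*$, then $\gamma^*=\mathbb D-\mu(p^*)-\lambda\sigma^2(p^*)$ satisfies $\gamma^*\ge\chi^*\sigma(p^*)/2$ and $4\lambda\gamma^*\ge(1-\epsilon)(\chi^*)^2$. □

PROOF. We have $\chi(p_\lambda)=\Gamma(\lambda)/\sigma(p_\lambda)+\lambda\sigma(p_\lambda)$, so 1) is the inequality of the arithmetic and geometric means. For 2), we have $\gamma^*\ge\chi^*\sigma(p^*)-\lambda^*\sigma^2(p^*)=\chi^*\sigma(p^*)/2$. Multiply this by $4\lambda\ge4(1-\epsilon)\lambda^*$. ■

For integer data bounded by $W$, we have $1/(2nW)\le\lambda^*\le W$. A geometric grid of $O(\log(nW))$ values of $\lambda$ then gives the near-linear scheme mentioned in Section 1.

We refer to two hypotheses, both for randomized algorithms.

- **$k$-Cycle** (see [6]). For every $\delta>0$ there is a $k$ such that a $k$-cycle in a directed graph with $m$ links cannot be detected in $O(m^{2-\delta})$ time.
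- **Combinatorial $k$-Clique** (see [11]). For fixed $k\ge3$ and $\delta>0$, no combinatorial algorithm detects a $k$-clique in a graph with $\nu$ vertices in $O(\nu^{k-\delta})$ time. As usual, "combinatorial" is an informal term that excludes fast matrix multiplication and similar methods.

**Definition 2.2:** A *monotone real circuit* is a sequence of gates. Each gate is a constant, or applies an arbitrary function $\mathbb R^2\to\mathbb R$, nondecreasing in both arguments, to inputs or earlier gates. A circuit for MPDCP1 may depend arbitrarily on $G,s,t,\mathbb D$ and the variances. Its inputs are the numbers $-\mu(e)$. It has *ratio $\alpha$* if its output lies in $[\chi^*/\alpha,\chi^*]$. □

Here real arithmetic has unit cost. In the notation of [18], the table entries $\mu[v;c]$ are computed from the means by additions and minima. The largest value of $(\mathbb D-\mu[t;c])\sqrt{\theta/c}$ over all its tables estimates $\chi^*$ within $\sqrt{1+\epsilon}$. After a change of sign, that dynamic program is a monotone real circuit with $O(m^2n\log n/\epsilon)$ gates.

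## 3 Computational Complexity

Throughout this section, $h\ge1$ is a fixed integer and $1\le\alpha<\sqrt{h+1}$.

An *$h$-chain instance* is a layered directed graph in which $h+1$ layers, including the first and the last, are *marked*. Each marked layer has one node of each color $1,\dots,K$. The instance is *positive* if some path contains $h+1$ marked nodes of one color. It is *negative* if no path contains two marked nodes of the same color.

We give each color its own order of magnitude. Slacks of equal magnitude add up linearly, while the corresponding standard deviations add up in the Euclidean norm.

**Lemma 3.1:** There is a constant $y_0>1$ for which an $h$-chain instance can be converted in linear time into an acyclic instance of MPDCP1 with these properties:

1) $1\le\chi^*\le\sqrt{h+1}$.
2) A path that repeats no color has score at most $y_0$.
3) If the instance is positive, then $\chi^*>\alpha y_0$. □

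PROOF. Choose a constant power of two $\xi\le1/2$ so small that $y_0=1/(1-\xi)$ satisfies
$$\frac{h+1-\xi}{\sqrt{h+1+\xi^2}}>\alpha y_0. \tag{3.1}$$
Join $s$ to the first layer and the last layer to $t$. Split each marked node of color $i$ into a link with mean $1-\xi^i$ and standard deviation $\xi^i$. Give every other link mean and standard deviation $\zeta$, the largest power of two not exceeding $\xi^{K+1}/m$, where $m$ counts the links of the network. Set $\mathbb D=h+1$. Finally, add a direct link $(s,t)$ with mean $h$ and variance 1, whose score is 1. All these numbers are short.

Any other $s$–$t$ path $p$ has exactly $h+1$ marked links. If their standard deviations are $x_0,\dots,x_h$, then
$$\sum_jx_j-\xi^{K+1}\le\mathbb D-\mu(p)\le\sum_jx_j,\qquad \sum_jx_j^2\le\sigma^2(p)\le\sum_jx_j^2+\xi^{2K+2}.$$
The Cauchy–Schwarz inequality gives 1). If the colors are distinct, then $\sum_jx_j\le y_0\max_jx_j$, which gives 2). If they are all equal, the score is at least the left side of (3.1), which gives 3). ■

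An $\alpha$-approximation algorithm thus separates positive from negative instances: we check whether its path repeats a color.

**Theorem 3.1:** Suppose that MPDCP1 on acyclic networks has an $\alpha$-approximation algorithm with running time $O(m^c)$, where $c\ge1$. Then:

1) For every fixed $k$, a $k$-cycle in a directed graph with $m_0$ links can be detected in randomized time $\tilde O(m_0^{c(2-1/h)})$.
2) For every fixed $r$, a clique of size $(h+1)r$ in a graph with $\nu$ vertices can be detected in time $O(\nu^{c(hr+1)})$.

Hence $c\ge2h/(2h-1)$ under the $k$-Cycle hypothesis. If the algorithm is combinatorial, then $c\ge1+1/h$ under the combinatorial $k$-Clique hypothesis. □

PROOF. In both reductions a color has $h$ coordinates. Number the marked layers $0,\dots,h$, and call the part between marked layers $j-1$ and $j$ *stage $j$*. We ensure the following property.

(∗) A path through stage $j$ changes at most coordinate $j$. If it leaves the color unchanged, then the input has a solution.

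If the input has no solution, every stage changes its own coordinate, and no other stage can restore it. The instance is then negative.

1) We use color-coding [3]. Assign the nodes at random to classes $V_0,\dots,V_{k-1}$, and keep only the links from $V_l$ to $V_{(l+1)\bmod k}$. A given $k$-cycle survives with probability at least $k^{-k}$, so $O(\log m_0)$ repetitions suffice. Split each $i\in V_0$ into a source $a_i$ and a sink $b_i$. In the resulting layered graph $H$, node $a_i$ reaches $b_i$ exactly when $i$ lies on a surviving $k$-cycle.

Pad $V_0$ with isolated nodes and identify it with $\{1,\dots,q\}^h$, where $q=O(m_0^{1/h})$. These tuples are the colors. Stage $j$ contains one copy of $H$ for each setting of the coordinates other than $j$. In the copy that agrees with $i$, join the preceding marked node of color $i$ to $a_i$, and join $b_i$ to the following marked node of color $i$.

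Property (∗) holds, and a surviving cycle makes the instance positive. Its size is $O(q^{h-1}m_0)=O(m_0^{2-1/h})$.

2) A color is now a tuple of $hr$ vertices, divided into $h$ blocks of length $r$. The blocks are its coordinates. There are layers $0,\dots,2rh$, each with one node per tuple. A layer is marked if its index is a multiple of $2r$. A link in stage $j$ deletes the first vertex of block $j$ and appends a vertex $v$ to that block. The link is present exactly when the old tuple and $v$ form a clique of $hr+1$ distinct vertices. The size is $O(\nu^{hr+1})$.

A path through stage $j$ spells a sequence $v_1,\dots,v_{3r}$, whose first and last $r$ terms are the old and the new block. Terms at distance at most $r$ are adjacent, and all terms are adjacent to the vertices of the other blocks.

Suppose that the old and new blocks are equal, and let $a<b\le2r$. If $b-a\le r$, then $v_a$ and $v_b$ are adjacent. Otherwise $a<r$, and $v_a=v_{a+2r}$ lies within distance $r$ of $v_b$. Thus $v_1,\dots,v_{2r}$ and the other blocks form a clique of size $(h+1)r$. This proves (∗).

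Conversely, divide such a clique into a color and $r$ further vertices. In each stage, append these $r$ vertices and then the original block. This path shows that the instance is positive.

Lemma 3.1 now gives 1) and 2). The last claim follows by letting $r$ grow. ■

**Remark 3.1:** The list of intervals in [18] cannot be shortened cheaply. In a positive instance with $h=1$, the optimal path repeats a color $i$, and $2\xi^{2i}\le\sigma^2(p^*)\le3\xi^{2i}$. An interval $[y,2y]$ leaves $O(1)$ candidates for $i$, and one graph search tests a candidate. Finding $O(m^{1-\delta})$ such intervals that cover $\sigma^2(p^*)$, in $O(m^{2-\delta})$ time, would therefore refute the $k$-Cycle hypothesis. □

For the unconditional bound we need a version of the clique lower bound of [2], [16] for real circuits. We include its proof, which follows the method of those papers and of [15]. A *sunflower* is a family of sets whose pairwise intersections all equal one set, its *core*. Any family of more than $a!(\ell-1)^a$ sets of size $a$ contains a sunflower with $\ell$ members [7].

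**Lemma 3.2:** Fix $k\ge3$. Suppose that a monotone real circuit reads the edge indicators of a graph with $\nu$ vertices, and that its output exceeds $y_0$ exactly when the graph has a $k$-clique. Then it has $\Omega(\nu^k/\log^{2k}\nu)$ gates. □

PROOF. We may assume that $\nu$ is large and that there are at most $\nu^k$ gates. Let $\mathcal A$ be the family of vertex sets of size less than $k$. For a gate $g$ and a vertex set $A$, let $g(A)$ be the value of $g$ on the graph whose edges are the pairs in $A$.

We assign to each gate an inclusion-monotone function $\hat g:\mathcal A\to\mathbb R$. Call $A$ a *record* if $\hat g(A)>\hat g(A')$ for all $A'\subsetneq A$. For an input or a constant, put $\hat g(A)=g(A)$. It has at most two records.

For $g=\omega(g_1,g_2)$, begin with $\hat g(A)=\omega(\hat g_1(A),\hat g_2(A))$. Let $\ell=\lceil4k^{k+1}\ln\nu\rceil$. While some $\ell$ records of equal size form a sunflower, let $A_0$ be its core and $y$ their least value, and replace $\hat g(A)$ by $\max\{\hat g(A),y\}$ for all $A\supseteq A_0$. Such a step strictly raises $\hat g(A_0)$ and introduces no new value. There are thus at most $|\mathcal A|^2\le\nu^{2k}$ steps, after which $O(\log^k\nu)$ records remain.

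Assign the vertices independently and uniformly to $k-1$ classes, and let $J$ be the resulting complete multipartite graph. Write $\hat g(J)$ for the maximum of $\hat g$ over the cliques of $J$. This equals $g(J)$ for inputs and constants. For any other gate, $\hat g(J)\le\omega(\hat g_1(J),\hat g_2(J))$ before the sunflower steps.

A step changes $\hat g(J)$ only if the core is a clique and none of the $\ell$ records is. Given distinct classes on the core, the records are cliques independently, each with probability at least $k^{-k}$. So the step changes $\hat g(J)$ with probability at most $\nu^{-4k}$. With probability at least $1-\nu^{-k}$, the output gate $o$ therefore satisfies $\hat o(J)\le o(J)\le y_0$. Each $A\in\mathcal A$ is a clique of $J$ with probability at least $k^{-k}>\nu^{-k}$. Hence $\hat o(A)\le y_0$ for every $A\in\mathcal A$.

For a set $Q$ of size $k$, put $\hat g[Q]=\max_{A\subsetneq Q}\hat g(A)$. Since $\hat o[Q]\le y_0<o(Q)$, there is a first gate with $\hat g[Q]<g(Q)$. It has the form $\omega(g_1,g_2)$. Choose records $A_1,A_2\subsetneq Q$ of $\hat g_1,\hat g_2$ that attain $\hat g_1[Q],\hat g_2[Q]$. If $A_1\cup A_2\ne Q$, then
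$$\hat g[Q]\ge\hat g(A_1\cup A_2)\ge\omega(\hat g_1[Q],\hat g_2[Q])\ge g(Q),$$
a contradiction. So $Q=A_1\cup A_2$, and each gate accounts for only $O(\log^{2k}\nu)$ of the $\binom\nu k$ sets $Q$. ■

**Theorem 3.2:** For every $\delta>0$ there are arbitrarily large acyclic networks on which every monotone real circuit of ratio $\alpha<\sqrt{h+1}$ has $\Omega(m^{1+1/h-\delta})$ gates. This holds even if the circuit is required to be correct only when $1\le\chi^*\le\sqrt{h+1}$. □

PROOF. Apply the second construction of Theorem 3.1, with $r\ge2$, to the complete graph on $\nu$ vertices. Lemma 3.1 gives a network with $m=\Theta(\nu^{hr+1})$ links.

Given any graph on these vertices, raise to $2\mathbb D$ the mean of each link that the construction would omit for that graph. Paths through such links have negative score, and the other scores are unchanged. So $1\le\chi^*\le\sqrt{h+1}$, and the output exceeds $y_0$ exactly when the graph has a clique of size $(h+1)r$.

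Each input $-\mu(e)$ is computed from the edge indicators by $O(1)$ monotone gates. By Lemma 3.2, the circuit has at least $\nu^{(h+1)r-o(1)}-O(m)$ gates. Take $r$ sufficiently large. ■

**Remark 3.2:** For $h=1$ and $\alpha>1$, this exponent is tight. When $1\le\chi^*\le\sqrt2$, the value $\lambda^*$ is within a polynomial factor of $1/\sigma(e)$ for some link $e$. So $\tilde O(m)$ values of $\lambda$, independent of the means, suffice in Lemma 2.2. On an acyclic network each $\Gamma(\lambda)$ takes $O(m)$ gates. □

## 4 Case-1: A Subquadratic Approximation Algorithm

We will replace MPDCP1 by $\tilde O(m)$ additive problems, in which each link has nonzero weight only $\tilde O(1)$ times altogether. Section 4.1 solves one such problem within a factor of 2, without reading the whole graph. Section 4.2 constructs the problems. In Section 4.3, the square root in Lemma 2.2 turns the factor 2 into $\sqrt2$.

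### 4.1 Approximating the Gain at a Single Scale

Consider a directed graph with at most $N$ nodes and total degree at most 3. Each link has a *size* $z(e)\ge0$. Let $\eta=N^{-6}$. At *scale* $Z$, a link is *free* if $z(e)\le\eta Z$ and *active* if $\eta Z<z(e)\le Z$. All other links are ignored. We write $x\to y$ if $x$ reaches $y$ by free links, and $x\Rightarrow y$ if it does so by free and active links. Both relations are reflexive.

Each of the $\tau$ active links has an integer *gain* $g(e)$ with $|g(e)|\le N^{O(1)}$. Free links have gain 0. We assume a node potential $\psi$ such that
$$\psi(x)\le\psi(y)\ \text{ for free }(x,y),\qquad g(x,y)<\psi(y)-\psi(x)\ \text{ for active }(x,y). \tag{4.1}$$
We also assume that $\psi(x)-\psi(y)$ can be compared with a polynomially bounded integer in $\tilde O(1)$ time. By (4.1), deleting a cycle from a walk never lowers its gain. Thus no walk has gain above $M=N(1+\max_e|g(e)|)$.

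The following preprocessing is shared by all scales. Draw two independent sets $S$ and $R$, each containing every node independently with probability $\min\{1,\log^3N/\sqrt N\}$. Add $s$ and $t$ to $S$, and call the nodes of $S$ *hubs*. Let $\beta(x,y)$ be the minimum, over $x$–$y$ paths, of the largest link size. For each $u\in S\cup R$, compute and sort $\beta(u,\cdot)$ and $\beta(\cdot,u)$. With high probability this takes $\tilde O(N^{3/2})$ time.

At any scale we can now test $\to$ and $\Rightarrow$ when one end lies in $S\cup R$. We can also list, in $\tilde O(1)$ time per element, the sets
$$X_u=\{y:u\Rightarrow y,\ u\not\to y\}\quad(u\in S),\qquad X'=\{y:y\Rightarrow t,\ y\not\to t\}.$$
Put $X(Z)=|X'|+\sum_{u\in S}|X_u|$.

Algorithm 1 resembles Dijkstra's algorithm, but it relaxes free links only into nodes that have been *opened*. It assigns values $f(x)$, initially $-\infty$. The *terminals* are $t$ and the tails of the active links. Each terminal also runs a confined search of its own, in phases. The algorithm may lose value along a stretch of free links. Once a path has fallen below a value $\theta$ in this way, however, no later loss on it will end below $\theta$.

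An *event* with node $x$ and integer value $\theta$ is due at *time* $\psi(x)-\theta$. Events are processed in order of time. Ties between types are broken in the order in which the types are listed.

---

**Algorithm 1** AlgGain$(Z,g,\psi)$

**Output:** The value $f(t)$ when no event remains.

**Start**, at time $\psi(s)$: Open all nodes of $X'$. For each terminal $b$, set $U_b:=\emptyset$ and call NewPhase$(b)$. Call Issue$(s,0)$.

**Procedures**

- **Offer$(x,\theta)$.** Find the largest integer $\theta'\in[-M,\theta]$ for which $\psi(x)-\theta'$ is not earlier than the current time. If there is one, schedule Settle$(x,\theta')$.
- **Open$(y)$.** If $y$ is not yet open, declare it open, and call Offer$(y,f(x))$ for every free link $(x,y)$ with $x$ settled.
- **Issue$(a,\theta)$.** If $\theta<-M$, do nothing. Otherwise $(a,\theta)$ is a *token*. Call Offer$(a,\theta)$. Schedule Release$(u,\theta)$ for every hub $u$ with $a\to u$. Schedule Search$(b,\theta;a)$ for every terminal $b$ with $\psi(a)\le\psi(b)$.
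- **NewPhase$(b)$.** Let $W_b=\{y:b\Rightarrow y,\text{ and }u\not\Rightarrow y\text{ for all }u\in U_b\}$. If $W_b\cap R=\emptyset$, open all nodes of $W_b$ and declare $b$ *finished*. Otherwise, erase the marks of $b$, form $F_b$ from $\lceil10\log_2N\rceil$ independent uniform samples of $W_b\cap R$, and let
$$Y_b=\{x:\psi(x)\le\psi(b),\text{ and }x\Rightarrow v\text{ for all }v\in F_b\}.$$
If a hub already presented to $b$ lies in $Y_b$, add one such hub to $U_b$ and call NewPhase$(b)$.

**Events**

1. **Release$(u,\theta)$**, ignored if $u$ was released before. Open all nodes of $X_u$. Call Offer$(b,\theta)$ for every terminal $b$ with $u\to b$. Schedule Present$(b,\theta;u)$ for every terminal $b$ with $\psi(u)\le\psi(b)$.
2. **Present$(b,\theta;u)$**, ignored if $b$ is finished. Record $u$ as presented to $b$. If $u\in Y_b$, add $u$ to $U_b$ and call NewPhase$(b)$.
3. **Search$(b,\theta;a)$**, ignored if $b$ is finished. Starting at $a$, follow free links through nodes of $Y_b$ not yet marked by $b$, and mark them. (Nothing happens unless $a$ is such a node.) If $b$ becomes marked, call Offer$(b,\theta)$.
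4. **Settle$(x,\theta)$**, ignored if $x$ was settled before. Set $f(x):=\theta$. Call Offer$(y,\theta)$ for every free link $(x,y)$ with $y$ open. Call Issue$(a,\theta+g(e))$ for every active link $e=(x,a)$.

---

The set $Y_b$ is used only through membership tests. Of $W_b$ we store only $W_b\cap R$ until $b$ finishes. This intersection shrinks in every phase, so the algorithm terminates.

By (4.1), no event is scheduled in the past. Every token after the first is issued strictly before its events are due. Define
$$\mathrm{val}(x)=\max\{\theta:(a,\theta)\text{ is a token and }a\to x\},$$
with $\max\emptyset=-\infty$. The order of processing gives three facts.

- **(F1)** Let $-M\le\theta_0\le\theta$ be integers. If Offer$(x,\theta)$ is called by time $\psi(x)-\theta_0$, then $x$ is settled by that time and $f(x)\ge\theta_0$.
- **(F2)** A hub $u$ with finite $\mathrm{val}(u)$ is released with that value, at time $\psi(u)-\mathrm{val}(u)$. By (F1), every terminal $b$ with $u\to b$ then has $f(b)\ge\mathrm{val}(u)$.
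- **(F3)** When Search$(b,\theta;a)$ is processed and $b$ is not finished, every hub $u$ with $\psi(u)\le\psi(b)$ and $\mathrm{val}(u)\ge\theta$ has been presented to $b$. None of these hubs lies in the current $Y_b$.

**Theorem 4.1:** For every outcome of the random choices, the following hold.

1) If $f(t)$ is finite, then some simple $s$–$t$ path has gain at least $f(t)$.
2) Every simple $s$–$t$ path $p$ with $g(p)\ge0$ satisfies $f(t)\ge g(p)/2$. □

PROOF. By induction, the value of every token, offer or release at a node $x$ is at most the gain of some $s$–$x$ walk. Deleting cycles gives 1).

For 2), write $p=Q_0e_1Q_1\cdots e_\ell Q_\ell$. Here each $e_i$ is active, and $Q_i$ is a free path, possibly a single node, from $a_i$ to a terminal $b_i$. Define
$$A_0=0,\qquad B_i=\min\{A_i,f(b_i)\},\qquad A_{i+1}=B_i+g(e_{i+1}),\qquad T_i=\psi(a_i)-A_i.$$
Call $i$ a *drop* if $B_i<A_i$, in which case $B_i=f(b_i)$.

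We first show by induction that $A_i\ge-M$, that $T_i\ge T_0$, and that there is a token at $a_i$ of value at least $A_i$. These hold for $i=0$. Assuming them for $i$, we claim:
$$\text{if $i$ is a drop, some node of $Q_i$ is not open by time $T_i$.} \tag{4.2}$$
Suppose that all nodes of $Q_i$ are open by then. By the token and (F1), node $a_i$ is settled by time $T_i$ with value at least $A_i$. Let $(x,y)$ be a link of $Q_i$, with $x$ settled by time $\psi(x)-A_i$ and $f(x)\ge A_i$. Then $f(x)$ is offered to $y$ by time $\psi(x)-A_i\le\psi(y)-A_i$, so (F1) applies to $y$. Continuing along $Q_i$ gives $f(b_i)\ge A_i$. This proves (4.2).

The hub $s$ is released with value 0 at time $T_0$. From then on, each node $y$ of $p$ is open or satisfies $s\to y$. At a drop, (4.2) therefore gives $s\to b_i$. By (F2),
$$B_i\ge0\quad\text{for every drop }i. \tag{4.3}$$
So $b_i$ is settled in all cases. If $i<\ell$, then $A_{i+1}$ is at least the gain of a subpath of $p$, and hence at least $-M$. Settling $b_i$ issues the required token. Moreover, by (4.1),
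$$T_i\le\psi(b_i)-A_i\le\psi(b_i)-B_i<T_{i+1}. \tag{4.4}$$
This completes the induction.

Since $X'$ is open from the start, (4.2) also gives $a_i\to t$ at every drop. As $t$ is both a hub and a terminal, (F2) yields
$$A_i\le f(t)\quad\text{for every drop }i. \tag{4.5}$$

The key inequality is
$$A_i\le B_j\quad\text{for all drops }i<j. \tag{4.6}$$
To prove it, take a token $(a_i,\theta)$ with $\theta\ge A_i$, and consider its event Search$(b_i,\theta;a_i)$.

Suppose that $b_i$ is not finished at that moment. All of $Q_i$ lies in $Y_{b_i}$, because $b_i$ reaches every node of $F_{b_i}$. After each search, the marked set is closed under free links inside $Y_{b_i}$. Thus $b_i$ is marked by this search or by an earlier one, whose value is at least $\theta$. By (F1), $f(b_i)\ge\theta$, contrary to $i$ being a drop.

So $b_i$ is finished by time $\psi(b_i)-\theta$, which is at most $T_j$ by (4.4). Every $u\in U_{b_i}$ has been released and presented by that time, and consequently $\mathrm{val}(u)\ge\theta\ge A_i$.

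By (4.2), some node $y$ of $Q_j$ is not open by time $T_j$. We have $b_i\Rightarrow y$, but $y\notin W_{b_i}$ because that set is open. Hence $u\Rightarrow y$ for some $u\in U_{b_i}$. Since $X_u$ is open as well, we must have $u\to y$, and so $u\to b_j$. By (F2), $B_j=f(b_j)\ge\mathrm{val}(u)\ge A_i$. This proves (4.6).

By (4.3), (4.5) and (4.6), the intervals $(B_i,A_i]$ of the drops are disjoint and lie in $(0,f(t)]$. Also,
$$g(p)=B_\ell+\sum_{i=0}^{\ell}(A_i-B_i),\qquad B_\ell\le f(t).$$
If there is a drop, this gives $g(p)\le2f(t)$. If there is none, it gives $f(t)\ge g(p)\ge g(p)/2$. ■

**Theorem 4.2:** For fixed $Z$, $g$ and $\psi$, Algorithm 1 takes
$$\tilde O\big((\tau+1)\sqrt N+\tau^2+X(Z)\big)$$
time after preprocessing, with probability $1-O(N^{-7})$. □

PROOF. By the Chernoff bound, $|S|$ and $|R|$ are $\tilde O(\sqrt N)$ with the required probability. We bound three further quantities.

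*The number of phases.* A fixed node that reaches fewer than half of $W_b\cap R$ belongs to $Y_b$ with probability at most $N^{-10}$. Take a union bound over the nodes, the terminals and their first $\log_2N+1$ phases. Each hub added to $U_b$ then removes at least half of $W_b\cap R$. Hence $|U_b|\le\log_2N+1$.

*The final set $W_b$.* There are $N^{O(\log N)}$ choices for $b$ and for a node set $U_b$ of this size. A fixed set of at least $\sqrt N$ nodes misses $R$ with probability at most $e^{-\log^3N}$. So $|W_b|<\sqrt N$ when $b$ finishes. Every path from $b$ to a node of $W_b$ stays in $W_b$. A graph search therefore lists this set in $\tilde O(\sqrt N)$ time.

*The nodes marked in one phase.* The values of the searches of $b$ are nonincreasing. After a search with value $\theta$, all nodes marked in the current phase lie in
$$\{x\in Y_b:\mathrm{val}(x)\ge\theta\}. \tag{4.7}$$
By (F3), this set contains no hub. It depends on $S$, so we reveal $S$ gradually.

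Fix $R$ and the random bits used to draw the sets $F_b$. For the analysis, let each token $(a,\theta)$ schedule a Release event for *every* node $x$ with $a\to x$. When the first Release event of $x$ is processed, toss the coin that decides whether $x\in S$. If it fails, ignore the Release events of $x$. The coins of $s$ and $t$ always succeed. No other step depends on an untossed coin, so the execution has the same distribution as before.

When the coin of $x$ is tossed, $\mathrm{val}(x)$ is already known: it is the value of that event. Fix a node set $Y$ and an integer $\theta$. Whether a coin belongs to a node of $\{x\in Y:\mathrm{val}(x)\ge\theta\}$ is thus determined before the toss. The probability that at least $\sqrt N$ such coins are tossed and all fail is at most $e^{-\log^3N}$.

The set $Y_b$ is determined by $b$ and $F_b$, for which there are $N^{O(\log N)}$ choices. There are $2M+1$ choices of $\theta$. By a union bound, every set (4.7) without a hub has fewer than $\sqrt N$ nodes.

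It remains to add the costs. There are at most $\tau+1$ tokens and $\tau+1$ terminals. They account for $O((\tau+1)|S|+(\tau+1)^2)$ events and offers. The phases of each terminal take $\tilde O(\sqrt N)$ further time. At most $(\tau+1)\sqrt N+X(Z)$ nodes are opened, and each causes $O(1)$ offers along links. We keep all state in dictionaries, so untouched nodes cost nothing. ■

### 4.2 A Set of Scales at Which Each Link Is Seldom Active

We return to MPDCP1. One shortest path computation recognizes and solves the case $\chi^*=0$. Assume from now on that $\chi^*>0$.

Let $\bar\sigma(e)$ be the least power of two that is at least $\sigma(e)$, and let $\bar\sigma(p)=\sum_{e\in p}\bar\sigma(e)$. Let $C$ be the least power of two such that every $s$–$t$ path satisfies
$$\mu(p)+C\bar\sigma(p)\ge\mathbb D.$$
The exponent of $C$ is polynomially bounded, so binary search finds it with $O(\log m)$ shortest path computations. Let $\phi(x)$ be the distance from $s$ to $x$ under the weights $\mu+C\bar\sigma$.

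Add a link with zero mean and variance from the destination to a new node. Call the new node $t$, and set $\phi(t)=\mathbb D$. Replace each node of degree above 3 by a directed cycle of copies, one for each incident link, and take any copy of the source as $s$. The copies inherit $\phi$, and the cycle links have zero mean and variance. Put $\bar\sigma=0$ on all new links. These changes preserve $\Gamma(\lambda)$, and $p^*$ lifts to a simple path.

Let $N=O(m)$ be a power of two that bounds the numbers of nodes and links and satisfies $N^2\ge96/\epsilon$. For $e=(x,y)$, put
$$w(e)=\mu(e)+C\bar\sigma(e)+\phi(x)-\phi(y)\ge0.$$
The size $z(e)$ is $w(e)+C\bar\sigma(e)$ rounded up to a power of two, with zero left unchanged. The *scales* are the distinct positive sizes.

For each scale $Z$, take a grid of $O(\log N)$ floats $\lambda$ that includes both ends of the range
$$\frac{C^2}{4NZ}\le\lambda\le\frac{2N^2C^2}{Z} \tag{4.8}$$
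and has consecutive ratios at most $1+\epsilon$. Call each such pair $(Z,\lambda)$ a *trial*.

**Lemma 4.1:** There is a trial $(Z,\lambda)$ such that every link of $p^*$ has size at most $Z$, and $\gamma^*=\mathbb D-\mu(p^*)-\lambda\sigma^2(p^*)$ satisfies
$$\gamma^*\ge\frac Z{16N},\qquad4\lambda\gamma^*\ge(1-\epsilon)(\chi^*)^2.$$
□

PROOF. Every simple path satisfies $\sigma(p)\le\bar\sigma(p)\le2\sqrt N\sigma(p)\le N\sigma(p)$. The maximum of $(\mathbb D-\mu(p))/\bar\sigma(p)$ lies in $(C/2,C]$. Therefore
$$C/2\le\chi^*\le NC. \tag{4.9}$$
Let $Z$ be the largest size on $p^*$. Since $w(p^*)=\mu(p^*)+C\bar\sigma(p^*)-\mathbb D\le C\bar\sigma(p^*)$, we have $Z\le4C\bar\sigma(p^*)$. We also have $C\bar\sigma(p^*)\le NZ$. Hence
$$\frac Z{4NC}\le\sigma(p^*)\le\frac{NZ}C. \tag{4.10}$$
By (4.9) and (4.10), $\lambda^*$ lies in the range (4.8), and $\chi^*\sigma(p^*)\ge Z/(8N)$. The grid contains a value in $[(1-\epsilon)\lambda^*,\lambda^*]$. Apply Lemma 2.2. ■

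For a trial, let $\iota=Z/N^4$. For a link $e=(x,y)$, let
$$\gamma(e)=\phi(y)-\phi(x)-\mu(e)-\lambda\sigma^2(e).$$
Then $\gamma(p)=\mathbb D-\mu(p)-\lambda\sigma^2(p)$ for every $s$–$t$ path. Put $g(e)=\lfloor\gamma(e)/\iota\rfloor-1$ on active links and $g(e)=0$ on free links.

To define $\psi$, sort the values of $\phi$ and cut the list at every gap larger than $\eta Z$. Let $\iota\psi(x)$ be the smallest value in the piece that contains $\phi(x)$.

**Lemma 4.2:** After $\tilde O(N)$ preprocessing common to all trials, $g$ and $\psi$ satisfy the assumptions of Section 4.1. Every simple path $p$ of free and active links satisfies $|\gamma(p)-\iota g(p)|\le2N\iota$. □

PROOF. We have $\gamma(e)=C\bar\sigma(e)-w(e)-\lambda\sigma^2(e)$ and $\sigma(e)\le z(e)/C$. By (4.8),
$$|\gamma(e)|\le z(e)\big(1+2N^2z(e)/Z\big).$$
On an active link this gives $|g(e)|\le3N^6+2$. On a free link it gives $|\gamma(e)|\le2\eta Z\le2\iota$. Thus $|\gamma(e)-\iota g(e)|\le2\iota$ on links of both kinds, which proves the bound for paths.

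A free link $e=(x,y)$ has $\phi(x)-\phi(y)\le w(e)\le\eta Z$. Either $\phi(x)\le\phi(y)$, or the two values lie in the same piece. In both cases $\psi(x)\le\psi(y)$.

We have $0\le\phi-\iota\psi\le N\eta Z=\iota/N$. An active link $e=(x,y)$ therefore satisfies
$$g(e)\le\frac{\phi(y)-\phi(x)}\iota-1\le\psi(y)-\psi(x)+\frac1N-1<\psi(y)-\psi(x).$$
This proves (4.1).

Finally, sort $\phi$ once, round each gap up to a power of two, and store the gaps in a range-maximum tree. Since $\eta Z$ is a power of two, the rounding does not change the cuts. We can then find the first value of any piece in $O(\log N)$ time. Lemma 2.1 supplies the comparisons, and computes each $g(e)$ in $\tilde O(1)$ time. ■

### 4.3 The Approximation Algorithm

Algorithm 2 estimates $\Gamma(\lambda)$ in every trial. It uses Dijkstra's algorithm at the few scales that have many active links, and Algorithm 1 at the others.

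---

**Algorithm 2** ApxMPDCP1$(G,\mu,\sigma^2,s,t,\mathbb D,\epsilon)$

**Input:** An instance of MPDCP1 and a precision $\epsilon$.

**Output:** An $s$–$t$ path $p^{apx}$.

1. If the least path mean equals $\mathbb D$, return a path that attains it.
2. Construct the sizes and trials of Section 4.2. Perform the preprocessing of Section 4.1.
3. For each trial $(Z,\lambda)$, compute an estimate $\hat\Gamma$ as follows.
   - (a) If more than $\sqrt N$ links are active, compute $\Gamma(\lambda)$ exactly. If it is positive, let $\hat\Gamma$ be a float in $[(1-\epsilon)\Gamma(\lambda),\Gamma(\lambda)]$. Otherwise let $\hat\Gamma:=-\infty$.
   - (b) If at most $\sqrt N$ links are active, run Algorithm 1 and let $\hat\Gamma:=\iota(f(t)-2N)$.
4. Choose a trial that maximizes $\lambda\hat\Gamma$. Return a shortest path $p_\lambda$ in the original network.

---

**Theorem 4.3:** For fixed $\epsilon$ and short-number inputs, Algorithm 2 always returns a path with
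$$\chi(p^{apx})\ge(1-\epsilon)\chi^*/\sqrt2.$$
With probability $1-O(N^{-5})$, it takes $\tilde O(m^{3/2})$ time. □

PROOF. Every estimate satisfies $\hat\Gamma\le\Gamma(\lambda)$. In step 3(b), this follows from part 1) of Theorem 4.1 and Lemma 4.2.

Consider the trial of Lemma 4.1. Step 3(a) gives $\hat\Gamma\ge(1-\epsilon)\gamma^*$. In step 3(b), we have $\iota g(p^*)\ge\gamma^*-2N\iota\ge0$, because $\gamma^*\ge Z/(16N)$ and $N\iota=Z/N^3$. Part 2) of Theorem 4.1 gives
$$\hat\Gamma\ge\frac{\gamma^*}2-3N\iota\ge\frac{\gamma^*}2\Big(1-\frac{96}{N^2}\Big)\ge(1-\epsilon)\frac{\gamma^*}2.$$
In either case $4\lambda\hat\Gamma\ge(1-\epsilon)^2(\chi^*)^2/2$. The trial chosen in step 4 does at least as well. Part 1) of Lemma 2.2 now gives the guarantee.

A fixed number lies in $(\eta Z,Z]$ for at most $6\log_2N$ powers of two $Z$. Apply this to the link sizes and to the values $\beta(u,y)$ and $\beta(y,t)$. Writing $\tau(Z)$ for the number of active links, we obtain
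$$\sum_Z\tau(Z)=O(N\log N),\qquad\sum_ZX(Z)=O(|S|N\log N).$$
The active links of a scale are read from a list sorted by size, and each scale has $O(\log N)$ trials.

Step 3(a) is therefore executed $\tilde O(\sqrt N)$ times, at cost $\tilde O(N)$ each. In step 3(b), we have $1\le\tau(Z)\le\sqrt N$, so Theorem 4.2 bounds a trial by $\tilde O(\tau(Z)\sqrt N+X(Z))$. The total is $\tilde O(N^{3/2})$. The trials do not depend on the random choices, and a union bound over them completes the proof. ■

**Remark 4.1:** If step 3(a) is used in every trial, the same proof gives $\chi(p^{apx})\ge(1-\epsilon)\chi^*$ in deterministic $\tilde O(m^2)$ time. This is the upper bound in the first row of the table. □

We finally express the threshold in terms of probabilities. Let
$$\kappa=\min_{x\ge0}\frac{\Phi(x)}{\Phi(\sqrt2\,x)}.$$
Numerically $\kappa\approx0.904$, attained near $x=0.70$.

**Corollary 4.1:** Fix $\rho\in(0,1)$. Consider finding, in an instance of MPDCP1 with short-number inputs, a path whose probability is at least $\rho$ times the optimum. If $\rho<\kappa$, this takes randomized $\tilde O(m^{3/2})$ time. If $\rho>\kappa$, it cannot be done in $O(m^{2-\delta})$ time for any $\delta>0$, unless the $k$-Cycle hypothesis fails. □

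PROOF. As $\epsilon\to0$, the difference $\Phi(x)-\Phi((1-\epsilon)x)$ tends to zero uniformly for $x\ge0$. Since $\Phi(\chi^*)\ge1/2$, Theorem 4.3 gives the first claim.

For the second, use Lemma 3.1 with $h=1$. Multiply all standard deviations by a constant float $1/x$, with $x$ near a minimizer in the definition of $\kappa$. A path that repeats no color has probability at most $\Phi(x/(1-\xi))$. In a positive instance, the optimum is at least $\Phi\big(x(2-\xi)/\sqrt{2+\xi^2}\big)$. We can choose $x$ and $\xi$ so that the quotient is below $\rho$. The returned path must then repeat a color, and the first reduction of Theorem 3.1 applies. ■

## 5 Conclusions

For Case-1 with floating-point data, and under the $k$-Cycle hypothesis, $\sqrt2$ separates the ratios that require essentially quadratic time from those that do not. Under the combinatorial $k$-Clique hypothesis, $3/2$ is the optimal exponent of combinatorial algorithms for ratios strictly between $\sqrt2$ and $\sqrt3$. For ratios below $\sqrt2$, monotone dynamic programs such as that of [18] need essentially quadratic size unconditionally.

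We have not settled the ratio $\sqrt2$ itself, or the gap between the exponents $4/3$ and $3/2$ for unrestricted algorithms. Algorithm 2 is not a monotone circuit, so it does not show that Theorem 3.2 is tight for $h=2$. It also remains open whether ratio $\sqrt h+\epsilon$ is attainable in $\tilde O(m^{1+1/h})$ time for $h\ge3$.
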